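\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\wb}{\overline{w}}
\newcommand{\yb}{\overline{y}}
\newcommand{\smoo}{\texttt{FedSMOO}}

\title{Dynamic Regularization in Federated Learning:\\
A Short Convergence Proof for \smoo{} and the Limit of Its Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with partial participation, only $n$ of the $m$ clients are updated in a round, and the states of the others grow stale. \citet{FedSMOO} state that their algorithm \smoo{} nevertheless converges at the rate $\mathcal{O}(1/T)$ on $L$-smooth non-convex problems, with no bound on the heterogeneity, whenever its step size satisfies $\beta L\le\sqrt{n/(216m)}$. Their proof couples three inequalities through two multipliers, which can both be positive only if $n>2m/3$. We give a one-page proof that adds two inequalities with one explicit weight. It covers the whole stated range of $\beta$ when $m\le 10^5n^3$, and every participation level under the further condition $(\beta L)^3\le n^3/(9m^2)$. This further condition cannot be dropped. For $n=1$ we show that it is necessary up to a constant factor, so the theorem as printed is false when $n=1$ and $m$ is large.
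\end{abstract}

\section{Introduction}

FL trains one model on data that are spread over many clients \citep{FedAvg}. When the local losses differ, local training pulls the clients apart. Dynamic regularization \citep{FedDyn} counters this with one dual variable per client, which remembers that client's last gradient. \smoo{} \citep{FedSMOO} combines it with Sharpness Aware Minimization (SAM) \citep{SAM}. The main result of that paper, its Theorem~4.1, is an $\mathcal{O}(1/T)$ bound on the average squared gradient norm.

The difficulty in proving such a bound is that the local step is implicit and the dual variables are stale. The original proof measures each new local model against the global model. That distance appears on both sides of its own estimate and brings the global gradient with it. It therefore needs a lemma and a multiplier of its own.

We measure each new local model against the \emph{same client's previous model}. By a single use of smoothness, this distance controls the disagreement between clients. Its square is also, up to a small error, the amount by which a client's staleness falls when it is sampled. The two effects cancel, and no implicit estimate has to be solved.

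Our contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem with explicit constants (Theorem~\ref{thm:main}). It uses the model of local training on which the original proof rests.
\item We obtain the whole printed range of $\beta$ whenever $m\le124416\,n^3$. This includes every $n$ if there are at most $124416$ clients, and every pair $(m,n)$ to which the original argument applies.
\item For the other pairs we need a smaller $\beta$. We show that no proof can avoid such a restriction: the printed statement fails for $n=1$ and large $m$ (Theorem~\ref{thm:lower}). This counterexample plays no part in the convergence proof.
\end{itemize}

\section{Related Work}

\textbf{Dynamic regularization:} The closest earlier analysis is that of \texttt{FedDyn} \citep{FedDyn}, which \citet{FedSMOO} adapt. From these works we keep the virtual local models and the potential, a function value plus a mean squared distance to the stored models. The non-convex rate of \texttt{FedDyn} has a leading term of order $Lm/(nT)$. \citet{RECFedDyn} treat a composite, inexact version with $\beta L=\mathcal{O}(n/m)$. \citet{Consistency} restate the \smoo{} theorem with exact local solutions and a gradient-tracking initialization as explicit hypotheses. Their statement retains the two multipliers and asks that $\beta$ be small enough to make the coefficients positive. We compare with the last two works through their statements only.

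\textbf{Variance reduction:} Without perturbations, the iteration is minibatch Point-SAGA \citep{PointSAGA,Condat}, as noted by \citet{ASC}. A potential of the above form, and the step size $n/(Lm^{2/3})$, appear in the analysis of non-convex SAGA by \citet{Reddi}; see also \citet{SCAFFOLD}. As in those works, we separate the mean of a step from its sampling noise. Keeping the negative squared step length in the descent inequality is also a known device \citep{PAGE}. Our counterexample uses two known ideas: coordinates that are activated one after another \citep{Carmon}, and noise that offsets the decrease of the objective \citep{DroriShamir}. Here the noise has to be produced by the algorithm's own stale variables.

\section{Rethinking the Analysis of \smoo{}}

\subsection{Preliminaries}

\paragraph{Federated Learning.} The goal is to minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\R^d$. In round $t\ge0$ the server draws a uniformly random set $S^t$ of $n$ clients, independently of the past and of any randomness in the local solvers.

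\paragraph{\smoo{}.} The dual variables start at $\lambda_i^0=0$, and $\lambda^t$ denotes their mean. A client $i\in S^t$ receives $w^t$ and computes a model $w_i^t$. Then
\begin{equation}\label{eq:alg}
\lambda_i^{t+1}=\lambda_i^t-\frac{w_i^t-w^t}{\beta}\quad(i\in S^t),\qquad
\wb^{t+1}=\frac1n\sum_{i\in S^t}w_i^t,\qquad
w^{t+1}=\wb^{t+1}-\beta\lambda^{t+1}.
\end{equation}
The other clients keep their models and dual variables. In the analysis of \citet{FedSMOO}, $w_i^t$ satisfies the first-order condition of the local subproblem. By \eqref{eq:alg} this reads
\begin{equation}\label{eq:foc}
\lambda_i^{t+1}=\nabla f_i(w_i^t+\hat s_i^t),\qquad\|\hat s_i^t\|\le r,
\end{equation}
where $\hat s_i^t$ is the SAM perturbation. Neither proof uses the rule that selects $\hat s_i^t$. The original proof also applies \eqref{eq:foc} to clients that have not yet been sampled, which is the gradient-tracking initialization.

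\subsection{Rethinking the Convergence Theorem}

Let $f^\star=\inf f$, $\kappa_f=\E f(\wb^1)-f^\star$ and $\delta^0=\frac1m\sum_i\E\|w_i^0-\wb^1\|^2$. For $\beta\le\frac{\sqrt n}{6\sqrt{6m}L}$ and $r\le\frac{4\kappa_r}{\sqrt{nT}}$, the theorem asserts that
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\E\|\nabla f(\wb^t)\|^2\le\frac1{\zeta\beta T}\Big[\kappa_f+\frac{3\beta L\kappa_r}{n}+\frac mn\,72\beta^2L^2\delta^0\Big]
\end{equation}
with a constant $\zeta\in(0,\frac12)$.

A hypothesis such as \eqref{eq:foc} has to be part of this statement, because a fixed number of noisy local steps is not enough. Take $m=n=1$, $r=0$, $f(w)=w^2/2$, and one local step of size $\eta$ with gradient noise of variance $\sigma^2$. Then $\wb^t$ has conditional variance $\eta^2\sigma^2$, so the left side of \eqref{eq:printed} is at least $\eta^2\sigma^2$ for every $T$.

The original proof adds a bound on the local updates and a recursion for the drift to the descent inequality. Their multipliers $c_1,c_2$ solve a linear system, which gives $c_2=36n\beta^2L^2c_1/(3n-2m)$. Both must be positive, so the argument as written requires $n>2m/3$.

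\section{Methodology}

\subsection{Comparing a Client with Its Own Past}

To explain the idea, take $r=0$. Let $x$ be the current average $\wb^t$, let $z_i$ be the stored model of client $i$, and let $y_i$ be the model it would return if sampled now. Then \eqref{eq:alg} and \eqref{eq:foc} give
\[
y_i=w^t-\beta\big(\nabla f_i(y_i)-\nabla f_i(z_i)\big).
\]
The point $w^t$ is common to all clients. Hence the variance of the $y_i$ is at most $\beta^2L^2Q^2$, where $Q^2=\frac1m\sum_i\|y_i-z_i\|^2$. This variance is the only obstacle to descent. Meanwhile, replacing $z_i$ by $y_i$ for the sampled clients lowers the staleness $\frac1m\sum_i\|x-z_i\|^2$ by about $\frac nmQ^2$. Adding a suitable multiple of the staleness to $f$ therefore removes the obstacle.

\subsection{Theoretical Analysis}

\subsubsection{Convergence Rate}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star>-\infty$.
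\end{assumption}

\begin{assumption}\label{as:track}
$\|\lambda_i^{t+1}-\nabla f_i(w_i^t)\|\le Lr$ for every client $i$ and every $t\ge0$.
\end{assumption}

Assumption~\ref{as:track} follows from \eqref{eq:foc} by smoothness. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:track} hold, and let
\begin{equation}\label{eq:range}
0<\beta\le\frac{\sqrt n}{6\sqrt{6m}\,L}\qquad\text{and}\qquad(\beta L)^3\le\frac{n^3}{9m^2}.
\end{equation}
Then, for all $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(\wb^t)\|^2\le\frac1{\beta T}\Big[2\kappa_f+\frac mn\,5\beta^2L^3\delta^0\Big]+15L^2r^2 .
\end{equation}
In particular, if $r\le4\kappa_r/\sqrt{nT}$, then \eqref{eq:printed} holds with $1/\zeta=\max\{3,\ L/14,\ 80L\kappa_r\}$.
\end{theorem}

\begin{remark}
The first condition in \eqref{eq:range} is the printed one. It implies the second whenever $m\le(216^3/81)\,n^3=124416\,n^3$. With the largest $\beta$ allowed, the coefficient of $\kappa_f$ has order $\frac LT\max\{\sqrt{m/n},\,m^{2/3}/n\}$.
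\end{remark}

\begin{remark}\label{rem:zeta}
Our $\zeta$ is independent of $m,n,\beta,T$ and $d$. It involves $\kappa_r$ because the perturbation error is quadratic in $r$, as it is in the original proof. Its dependence on $L$ is unavoidable (Appendix~\ref{app:remarks}).
\end{remark}

\begin{remark}\label{rem:cold}
The tracking initialization can be dropped. Suppose that \eqref{eq:foc} holds only for sampled clients, and that the others start from $w_i^0=w^0$. Then \eqref{eq:main} gains the term $\frac{15(m-n)}{nT}H$, where $H=\frac1m\sum_i\|\nabla f_i(w^0)\|^2$. The bound \eqref{eq:printed} still holds, with $\zeta$ depending also on $\beta$ and $m/n$ (Appendix~\ref{app:remarks}).
\end{remark}

\subsubsection{Limit of the Step Size}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_\star$ with the following property. Let $n=1$ and $r=0$, let $m$ be even, and let $C_\star m^{-2/3}\le\beta L\le1/C_\star$. For every $M$ there are a dimension $d$, losses $f_1,\dots,f_m$ and initial models such that Assumptions~\ref{as:smooth} and~\ref{as:track} hold, $\kappa_f\le1$, $\delta^0\le1$, and
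\[
\sum_{t\ge1}\E\|\nabla f(\wb^t)\|^2>M .
\]
\end{theorem}

For large $m$, the printed value $\beta L=1/(6\sqrt{6m})$ lies in this interval. There \eqref{eq:printed} fails for every $\zeta>0$, even one that depends on $m,n,\beta,L$ and $\kappa_r$.

\section{Conclusion}

Comparing each client with its own previous model reduces the convergence theorem of \smoo{} to the sum of two inequalities. The proof gives the printed bound on the printed range of $\beta$ unless $m>124416\,n^3$, in which case it needs $\beta L=\mathcal{O}(n/m^{2/3})$. For $n=1$ this restriction is necessary up to a constant factor. We have not proved a matching counterexample for $n\ge2$.

\begin{thebibliography}{99}
\small
\bibitem[Acar et~al.(2021)]{FedDyn}
D.~A.~E. Acar, Y.~Zhao, R.~Matas Navarro, M.~Mattina, P.~N. Whatmough, and V.~Saligrama. Federated learning based on dynamic regularization. \emph{ICLR}, 2021. arXiv:2111.04263.

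\bibitem[Carmon et~al.(2020)]{Carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Condat and Richt\'arik(2024)]{Condat}
L.~Condat and P.~Richt\'arik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.

\bibitem[Dai et~al.(2026)]{RECFedDyn}
S.~Dai, J.~Pan, and M.~Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

\bibitem[Dai and Yan(2026)]{ASC}
S.~Dai and M.~Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

\bibitem[Defazio(2016)]{PointSAGA}
A.~Defazio. A simple practical accelerated method for finite sums. \emph{NIPS}, 2016.

\bibitem[Drori and Shamir(2020)]{DroriShamir}
Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020. arXiv:1910.01845.

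\bibitem[Foret et~al.(2021)]{SAM}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.

\bibitem[Karimireddy et~al.(2020)]{SCAFFOLD}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.

\bibitem[Li et~al.(2021)]{PAGE}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.

\bibitem[McMahan et~al.(2017)]{FedAvg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem[Reddi et~al.(2016)]{Reddi}
S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola. Fast incremental method for smooth nonconvex optimization. \emph{IEEE CDC}, 2016.

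\bibitem[Sun et~al.(2023)]{FedSMOO}
Y.~Sun, L.~Shen, S.~Chen, L.~Ding, and D.~Tao. Dynamic regularized sharpness aware minimization in federated learning: Approaching global consistency and smooth landscape. \emph{ICML}, 2023. arXiv:2305.11584.

\bibitem[Sun and Tao(2026)]{Consistency}
Y.~Sun and D.~Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $p=n/m$ and $\theta=\beta L$. Condition \eqref{eq:range} says that $\theta^2\le p/216$ and $\theta^3\le np^2/9$. In particular $\theta\le0.07$. We write $\avg$ for the mean over all clients and $\avg_S$ for the mean over $S=S^t$.

Fix $t\ge1$. Let $x=\wb^t$ and $z_i=w_i^{t-1}$, and let $y_i$ be the model that client $i$ would return if sampled in round $t$. The next average is $x^+=\avg_Sy_i$. With $\yb=\avg y_i$, define
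\[
A_t=\avg\|x-z_i\|^2,\qquad B=\|\yb-x\|,\qquad V^2=\avg\|y_i-\yb\|^2,\qquad Q^2=\avg\|y_i-z_i\|^2,
\]
and put $P=Q+2r$. Let $\E_t$ denote expectation over $S$ alone. Uniform sampling without replacement gives $\E_tx^+=\yb$ and $\E_t\|x^+-\yb\|^2\le V^2/n$.

By \eqref{eq:alg} and Assumption~\ref{as:track},
\begin{equation}\label{eq:y}
y_i=w^t-\beta\big(\nabla f_i(y_i)+e_i-\lambda_i^t\big),\qquad\lambda_i^t=\nabla f_i(z_i)+e_i',\qquad\|e_i\|,\|e_i'\|\le Lr .
\end{equation}
Thus $\|y_i-w^t\|\le\theta(\|y_i-z_i\|+2r)$. A mean minimizes the mean squared distance, so
\begin{equation}\label{eq:V}
V\le\big(\avg\|y_i-w^t\|^2\big)^{1/2}\le\theta P .
\end{equation}

\subsubsection{Preliminary Lemmas}

\begin{lemma}[Descent]\label{lem:descent}
With $\omega=2\theta^2+\theta/n$,
\[
2\beta\big(\E_tf(x^+)-f(x)\big)\le-\beta^2\|\nabla f(x)\|^2-0.9B^2+\omega\theta^2P^2+2\theta^2r^2 .
\]
\end{lemma}

\begin{proof}
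Let $g=\nabla f(x)$. By smoothness, the left side is at most
\[
2\beta\langle g,\yb-x\rangle+\theta(B^2+V^2/n)=\|\yb-x+\beta g\|^2-\beta^2\|g\|^2-(1-\theta)B^2+\theta V^2/n .
\]
Averaging \eqref{eq:y} and using $x=w^t+\beta\lambda^t$ gives
\[
\|\yb-x+\beta g\|^2=\beta^2\big\|\avg\big(\nabla f_i(y_i)-\nabla f_i(x)+e_i\big)\big\|^2\le2\theta^2(B^2+V^2+r^2).
\]
Now use $\theta+2\theta^2\le0.1$ and \eqref{eq:V}.
\end{proof}

\begin{lemma}[Staleness]\label{lem:stale}
$\displaystyle\E_tA_{t+1}-A_t\le\frac2pB^2-\frac p4P^2+40pr^2$.
\end{lemma}

\begin{proof}
First move $x$ to $x^+$ and leave the $z_i$ in place. Since $\|\yb-z_i\|^2\le\|x-z_i\|^2+2\langle\yb-x,\yb-z_i\rangle$ and $\|\yb-\avg z_i\|\le Q$,
\[
\E_t\avg\|x^+-z_i\|^2\le\avg\|\yb-z_i\|^2+V^2/n\le A_t+2BQ+V^2/n .
\]
Next replace $z_i$ by $y_i$ for $i\in S$. This subtracts
\[
p\avg_S\big(\|x^+-z_i\|^2-\|x^+-y_i\|^2\big)=p\avg_S\big(\|y_i-z_i\|^2+2\langle x^+-y_i,\,y_i-z_i\rangle\big).
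\]
We have $\E_t\avg_S\|x^+-y_i\|^2\le\E_t\avg_S\|\yb-y_i\|^2=V^2$. By Cauchy--Schwarz, the expected amount subtracted is at least $p(Q^2-2VQ)$. Using \eqref{eq:V}, $Q\le P$, $Q^2\ge P^2-4rP$ and $2\theta+\theta^2/p\le0.15$, we get
\[
\E_tA_{t+1}-A_t\le2BQ+V^2/n+2pVQ-pQ^2\le2BP+4prP-0.85\,pP^2 .
\]
Finally, $2BP\le2B^2/p+pP^2/2$ and $4prP\le40pr^2+pP^2/10$.
\end{proof}

\subsubsection{Adding the Two Inequalities}

Add $c=4\omega\theta^2/p$ times Lemma~\ref{lem:stale} to Lemma~\ref{lem:descent}. The terms in $P^2$ cancel. The coefficient of $B^2$ is negative, because
\[
\frac{2c}{p}=\frac{16\theta^4}{p^2}+\frac{8\theta^3}{np^2}\le\frac{16}{216^2}+\frac89<0.9 .
\]
The coefficient of $r^2$ is $(2+160\omega)\theta^2\le15\theta^2$, as $\omega\le0.08$. Hence $\Phi_t=2\beta(f(\wb^t)-f^\star)+cA_t\ge0$ satisfies
\begin{equation}\label{eq:step}
\beta^2\|\nabla f(\wb^t)\|^2\le\Phi_t-\E_t\Phi_{t+1}+15\theta^2r^2 .
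\end{equation}
Take expectations and sum over $t=1,\dots,T$. Since $\E\Phi_1=2\beta\kappa_f+c\delta^0$ and $c\le5\theta^3/p$, this is \eqref{eq:main}. Substituting $r^2\le16\kappa_r^2/(nT)$ and comparing term by term gives \eqref{eq:printed}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The example has $K$ stages. In stage $k$, a coordinate $u_k$ slides down a slope, which makes the dual variables stale. The stale variables push further coordinates $v_{k,j}$ up onto a plateau. This switches on the slope of stage $k+1$, which is steeper by a fixed factor.

We construct $L_0$-smooth losses, with $L_0$ an absolute constant, for which $\kappa_f$ and $\delta^0$ stay bounded as $K\to\infty$ while the sum in the theorem tends to infinity. This suffices. Multiplying the losses by a constant and dividing $\beta$ by it preserves the iterates. Replacing $f_i(x)$ by $s^2f_i(x/s)$, and multiplying the initial models by $s$, multiplies all three quantities by $s^2$.

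Below, $C$ denotes absolute constants. They are fixed first, then a small constant $c_0$, and finally a large $C_\star$.

\subsubsection{The Construction}

\textbf{Dynamics.} Let $i_t$ be the client drawn in round $t$, and write $x^t=\wb^t$, with $x^0=w^0$. For $n=1$ and $r=0$ the iteration is
\begin{equation}\label{eq:one}
x^{t+1}=x^t-\beta\big(\lambda_{i_t}^{t+1}-\lambda_{i_t}^t+\lambda^t\big),\qquad\lambda_{i_t}^{t+1}=\nabla f_{i_t}(x^{t+1}).
\end{equation}
It has a unique solution because $\beta L_0<1$. For the same reason, each coordinate of \eqref{eq:one} has a unique solution when the other coordinates of $x^{t+1}$ are frozen at their true values. We may therefore identify a coordinate by checking a candidate.

We call $-\nabla f_i$ the \emph{force} of client $i$, and $-\lambda_i^t$ its \emph{stored force}. With $D^t=-\sum_i\lambda_i^t$, summing \eqref{eq:one} gives
\begin{equation}\label{eq:sum}
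x^t=x^0+\beta D^t+\frac\beta m\sum_{s<t}D^s .
\end{equation}

\textbf{Parameters.} Put $N=\lfloor c_0\beta^{-3/2}\rfloor$ and $R=m\beta^3N/100$. If $C_\star$ is large enough, then $\beta$ is smaller than any prescribed absolute constant, $\beta N\ge1$, $N\le m/2500$ and $R\ge200$. Set
\[
U_k=R^{(k-1)/2},\qquad G_k=\frac{U_k}{\beta N}\le U_k,\qquad\ell_k=\beta U_k,\qquad\text{so that}\quad G_{k+1}U_{k+1}=\frac{m\ell_k^2}{100}.
\]

\textbf{Losses.} Fix four $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\gamma$ takes values in $[0,3]$, vanishes outside $(0,7)$, and is positive and nondecreasing on $(0,6]$. It equals $1$ on $[1,2]$, $2$ on $[3,4]$ and $3$ on $[5,6]$. Put $\Gamma(s)=\int_s^\infty\gamma$.
\item $a$ equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$.
\item $\chi$ has compact support, and $\chi(s)=s$ on $[-1,1]$.
\item $\psi$ takes values in $[0,1]$, with $\psi(0)=0$ and $\psi(s)=1$ for $|s|\ge1$.
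\end{itemize}
Label the clients $(j,+)$ and $(j,-)$ for $1\le j\le m/2$. The coordinates are $u_k$ and $v_{k,j}$ for $1\le k\le K$. Define $h_1=1$, $h_{k+1}=\psi\big(\frac{100}m\sum_j\psi(v_{k,j}/\ell_k)\big)$, and
\[
f=\sum_{k=1}^KG_kU_k\,h_k\,\Gamma(u_k/U_k),\qquad
f_{j,\pm}=f\mp\sum_{k=1}^KU_k^2\,a(u_k/U_k)\,\chi(v_{k,j}/U_k).
\]
The mean of the losses is $f\ge0$, and every loss is stationary at the origin.

Both $\|\nabla h_{k+1}\|^2$ and $\|\nabla^2h_{k+1}\|$ are at most $C/(m\ell_k^2)\le C/(G_{k+1}U_{k+1})$. Together with $G_k\le U_k$, this bounds the Hessian of every summand by $C$. Within each of the two sums, the summands depend on disjoint sets of coordinates. So the losses are $L_0$-smooth for an absolute constant $L_0$.

Dropping the index $k$, the forces of one stage are
\begin{align}
-\partial_uf_{j,\pm}&=Gh\,\gamma(u/U)\pm Ua'(u/U)\,\chi(v_j/U),\label{eq:fu}\\
-\partial_{v_j}f_i&=-\partial_{v_j}f+\big(\mathbf 1_{i=(j,+)}-\mathbf 1_{i=(j,-)}\big)\,Ua(u/U)\,\chi'(v_j/U).\label{eq:fv}
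\end{align}
The last term of \eqref{eq:fu} has size at most $C|v_j|$ and vanishes unless $3U<u<4U$. The term $\partial_{v_j}f$ has size at most $C\ell$ and vanishes if $v_j=0$ or $|v_j|\ge\ell$. Also $|\partial_uf_i|\le CU$ everywhere, so one round moves $u$ by at most $C\beta U\le U/2$.

\subsubsection{One Stage}

\begin{lemma}\label{lem:stage}
Fix $k$ and an integer $t'\ge1$. Let $v_{k,j}^0=0$ for all $j$, and let $u_k^0=\varepsilon\in(0,2^{-t'}U_k]$. There is an integer $t''>t'$, depending only on $k,t',\varepsilon,m,\beta$, with the following property. Let $\mathcal E$ be an event, determined by the draws before round $t'$, on which $h_k(x^t)=1$ for all $t\ge t'$. Then:
\begin{enumerate}
\item[(i)] on $\mathcal E$, we have $\|\nabla f(x^t)\|\ge G_k$ for some $t\ge1$;
\item[(ii)] there is an event $\mathcal E'\subseteq\mathcal E$, determined by the draws before round $t''$, with $\mathbb P(\mathcal E')\ge\mathbb P(\mathcal E)/100$, on which $h_{k+1}(x^t)=1$ for all $t\ge t''$.
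\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\mathcal E$ and drop the index $k$. Let $\tau$ be the first time at which $u^t>2U$.

\emph{Step 1: waiting.} Since $\partial_uf_i=0$ at $u=0$, we have $|\partial_uf_i|\le L_0|u|$. With $\beta L_0\le1/4$, equation \eqref{eq:one} gives $|u^{t+1}|\le2\max_{s\le t}|u^s|$. Hence $|u^t|\le2^t\varepsilon$ and $\tau>t'$.

Before time $\tau$ all $u$-forces lie in $[0,G]$, so $u^t\ge\varepsilon$ by \eqref{eq:sum}. For $t'\le t<\tau$, the $u$-coordinate of $D^t$ is then at least $G\gamma(\varepsilon/U)>0$. By \eqref{eq:sum}, $\tau$ is at most a deterministic integer depending only on $k,t',\varepsilon,m,\beta$. Let $t''$ be this integer plus $3m$.

Since $2U<u^\tau<3U$, we have $|\partial_uf(x^\tau)|\ge G$, which proves (i). Up to and including time $\tau$ we have $a(u^t/U)=0$. So, by \eqref{eq:fv}, all $v_j$ and all stored $v_j$-forces are still zero at time $\tau$.

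\emph{Step 2: sliding.} Consider the window $\tau\le t\le\tau+7N$. For each $j$, at most $7N$ stored $v_j$-forces are nonzero. Those of the pair $(j,\pm)$ have size at most $CU$, and the others at most $C\ell$. By \eqref{eq:sum},
\[
|v_j^t|\le C\beta(U+N\ell)\le C\beta^3N^2G\le Cc_0^2G .
\]
Choose $c_0$ so that the last term of \eqref{eq:fu} has size at most $G$ in the window. Every $u$-force computed in the window then lies in $[0,3G]$, and it is at least $G$ if $U\le u^t\le6U$.

Suppose that
\begin{equation}\label{eq:distinct}
i_\tau,\dots,i_{\tau+7N-1}\text{ include at least $6N$ distinct clients.}
\end{equation}
We claim that $u$ reaches $6U$ in the window. Assume that it does not. Then $u^t\ge u^{\tau-1}\ge3U/2$ throughout the window, by induction. Indeed, the bound at time $t-1$ gives $u^t\ge U$. So all $u$-forces computed at times $\tau,\dots,t$ are at least $G$, while those stored at time $\tau-1$ are at most $G$, and \eqref{eq:sum} gives $u^t\ge u^{\tau-1}$. At the end of the window, \eqref{eq:sum} and \eqref{eq:distinct} now give $u^t\ge6N\beta G=6U$, a contradiction.

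Once $u\ge6U$, this remains true. All stored $u$-forces stay in $[0,3G]$. A first step below $6U$ would land in $[5U,6U]$, where the new force is $3G$, and \eqref{eq:one} would then give $u^{t+1}\ge u^t$. Thus \eqref{eq:distinct} implies $a(u^t/U)=1$ for all $t\ge\tau+7N$.

\emph{Step 3: reaching the plateau.} Let $t_\pm-1$ be the first round, from round $\tau$ on, in which $(j,\pm)$ is drawn. Call $j$ \emph{good} if
\[
\tau+7N<t_+\le\tau+m\qquad\text{and}\qquad\tau+2m<t_-\le\tau+3m .
\]
If \eqref{eq:distinct} holds and $j$ is good, then
\[
v_j^t=\begin{cases}0,&t<t_+,\\ \ell\,\big(1+(t-t_+)/m\big),&t_+\le t<t_-,\\ \ell\,(t_--t_+)/m,&t\ge t_-.\end{cases}
\]
To check this candidate, note that its nonzero values lie in $[\ell,4\ell]\subseteq[\ell,U]$. At these values \eqref{eq:fv} equals $\pm U$ for $(j,\pm)$ and $0$ for every other client. So the $v_j$-coordinate of $D^t$ is $0$, $U$ and $0$ in the three periods, and \eqref{eq:sum} returns the displayed values. If at least $m/100$ indices are good, it follows that $h_{k+1}(x^t)=1$ for all $t\ge\tau+m$.

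\emph{Step 4: probabilities.} Given the past, the draws from round $\tau$ on are independent and uniform. For $j$ to be good, four things must happen: $(j,-)$ is absent from the first $2m$ of these draws; $(j,+)$ is absent from the first $7N$; $(j,+)$ appears in the rest of the first $m$; and $(j,-)$ appears in the third block of $m$. Conditioning in this order, and using $m\ge2500$ and $7N\le m/10$,
\[
\mathbb P(j\text{ is good})\ge\Big(1-\frac1m\Big)^{2m}\Big(1-\frac{7N}{m-1}\Big)(1-e^{-0.9})(1-e^{-1})>0.04 .
\]
The fraction of good indices lies in $[0,1]$, so it is at least $0.02$ with probability at least $0.02$. In that case at least $m/100$ indices are good.

The expected number of repeats among $7N$ draws is at most $49N^2/(2m)$. By Markov's inequality, \eqref{eq:distinct} fails with probability at most $25N/m\le0.01$. Both requirements therefore hold with probability at least $0.01$, which proves (ii).
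\end{proof}

\subsubsection{Chaining the Stages}

Put $t_0=1$. For $k=1,\dots,K$, set $u_k^0=2^{-t_{k-1}}/K$ and $v_{k,j}^0=0$, and let $t_k$ be the integer $t''$ that Lemma~\ref{lem:stage} gives for $t'=t_{k-1}$. Clients not drawn in round $0$ are given $w_i^0=0$. Since $\nabla f_i(0)=0$, Assumption~\ref{as:track} holds.

We have $\|x^0\|\le1$, and \eqref{eq:one} gives $\|x^1\|\le2$. Hence $\delta^0\le9$ and $\kappa_f\le f(0)+2L_0\le21G_1+2L_0$ for every $K$. The same bounds hold if the undrawn clients are given $w_i^0=w^0$ instead.

Since $h_1=1$, we can apply part (ii) of the lemma to stages $1,\dots,K-1$ in turn, and then part (i) to stage $K$. This yields
\[
\sum_{t\ge1}\E\|\nabla f(x^t)\|^2\ge100^{-(K-1)}G_K^2=(R/100)^{K-1}G_1^2\ge2^{K-1}G_1^2 ,
\]
which tends to infinity with $K$. \qed

\subsection{Proofs of Remarks~\ref{rem:zeta} and~\ref{rem:cold}}\label{app:remarks}

\textbf{Dependence of $\zeta$ on $L$.} Take $m=2$, $n=1$, $r=0$, $T=2$ and $w^0=0$. Fix $\kappa_r$ and $\theta=\beta L=0.01$, and let
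\[
f_\pm(w)=L\big(\tfrac12\max\{|w|-\theta,0\}^2\pm w\big).
\]
Give the undrawn client its stationary point as $w_i^0$. The iterates and $\delta^0$ do not depend on $L$. We have $|\wb^1|=\theta$, so $\kappa_f=0$. If the same client is drawn twice, \eqref{eq:one} gives $|\wb^2|>\theta$. So the left side of \eqref{eq:printed} is a positive multiple of $L^2$, while the right side is a multiple of $L/\zeta$. This forces $\zeta=\mathcal{O}(1/L)$.

\textbf{Dropping the tracking initialization.} Appendix~\ref{app:main} needs only that $\avg\|e_i\|^2$ and $\avg\|e_i'\|^2$ be at most $L^2r^2$; inequality \eqref{eq:V} then follows from Minkowski's inequality. So \eqref{eq:step} holds with $L^2r^2$ replaced by the larger of these two averages.

A client is still unsampled at the start of round $t$ with probability $(1-p)^t$, and in that case $e_i'=-\nabla f_i(w^0)$. The larger average therefore has expectation at most $L^2r^2+(1-p)^tH$. Summing over $t$ adds at most $15(1-p)H/(pT)$ to \eqref{eq:main}, as claimed.

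For the models $y_i$ of round $0$, the variance decomposition gives
\[
\delta^0=p\,\E\avg_S\|y_i-\wb^1\|^2+(1-p)\,\E\|\wb^1-w^0\|^2\ge p(1-p)\,\E\avg\|y_i-w^0\|^2 .
\]
Also $\|\nabla f_i(w^0)\|\le(1+\theta)\|y_i-w^0\|/\beta+Lr$, by the first equation of \eqref{eq:y} with $\lambda_i^0=0$. Hence $(1-p)H\le3\delta^0/(p\beta^2)+2L^2r^2$. The added term is thus absorbed by the last two terms of \eqref{eq:printed}, for a $\zeta$ depending only on $L,\kappa_r,\beta$ and $p$. \qed

\end{document}
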